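\documentclass[12pt,letterpaper]{article}
\usepackage{times,amsmath,amsthm,amssymb,fullpage}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\one}{\mathbf{1}}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Adjusted Winner: Optimality among Mechanisms with Pareto Optimal Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Adjusted Winner procedure of Brams and Taylor divides goods between two players with additive valuations. Aziz, Br\^anzei, Filos-Ratsikas and Frederiksen showed that, with informed tie-breaking, its pure Nash equilibria are Pareto optimal and keep $3/4$ of the welfare of the truthful outcome.

We show that no mechanism improves this constant if it always has a pure equilibrium that is Pareto optimal, or always has one that splits a vanishing fraction of the items. The strategy spaces may be arbitrary. We determine the best pure Price of Anarchy of such mechanisms for every number $n$ of players. Relative to the truthful maxmin outcome, it is $4/3$ for even $n$ and $4n^2/(3n^2+1)$ for odd $n$. Relative to the optimal welfare, it is an explicit number of the form $\sqrt n/2+1/4+o(1)$. The $n$-player version of Adjusted Winner, with continuous reports and informed tie-breaking, attains both values. Some restriction on the mechanism is needed: over all two-player mechanisms with pure equilibria, the best ratio between the optimal welfare and that of the worst $\epsilon$-equilibrium is $1+\Theta(\sqrt\epsilon)$.
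\end{abstract}

\section{Introduction}

Adjusted Winner \cite{BT96} asks two parties to distribute points over a set of divisible items. It returns an allocation that is envy-free, equitable and Pareto optimal for the declared values, and that splits at most one item. Since the parties can profit from lying, Aziz, Br\^anzei, Filos-Ratsikas and Frederiksen \cite{ABFF15} analyzed the game that the procedure induces. They proved that if one player may resolve ties, then pure Nash equilibria exist, remain envy-free and Pareto optimal for the true values, and lose at most a factor $4/3$ in welfare compared with truthful play.

Their analysis is tight for Adjusted Winner. It leaves open whether a better designed mechanism would lose less, and whether a constant bound is peculiar to two players. We answer both questions for mechanisms that retain either the Pareto optimal equilibria of the procedure or its small number of split items.

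The structure of equilibria in games of this kind has been studied in economics. Sobel \cite{Sobel81} showed that when two bargainers can distort their utilities, the constrained competitive allocations from equal incomes are equilibrium outcomes. K{\i}br{\i}s \cite{Kibris02} proved that the equilibria in linear strategies give exactly the constrained Walrasian allocations, under an additional assumption on the true utilities when there are more than two players; see also Thomson \cite{Thomson84}. Hurwicz \cite{Hurwicz79} showed, under a continuity assumption, that a mechanism with Pareto optimal and individually rational equilibria has the Walrasian allocations among its equilibrium outcomes. These results are qualitative.

On the quantitative side, proportionality costs a factor $\Theta(\sqrt n)$ in welfare even without strategic behavior \cite{CKKK12}, and maximizing the Nash product costs at most $n/(2\sqrt n-1)$ \cite{BFT11}. Garg, Tao and V\'egh \cite{GTV25} proved that competitive equilibria with concave utilities approximate the maximum Nash welfare within $e^{1/e}$. Closest in aim to our work, Christodoulou et al.\ \cite{CFF16} proved an $\Omega(\sqrt n)$ bound on the Price of Anarchy of all one-sided matching mechanisms. As they do, we fix an equilibrium and then change the valuations without disturbing it, which is Maskin's monotonicity argument \cite{Maskin99}.

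\subsection{Contributions}

All our results concern positive additive valuations, complete information and pure strategies. For Adjusted Winner we consider the continuous variant. Let
\[
\rho_n=\max_{0\le k\le n}\frac{n^2}{n^2-k(n-k)},\qquad
\beta_n=\max_{1\le k\le n}\frac{nk}{k^2-k+n},\qquad
\sigma_n=\max\{\rho_n,\beta_n\}.
\]

Our main result is a lower bound (Theorem~\ref{thm:lower}). Suppose that a mechanism always has a Pareto optimal equilibrium, or always has an equilibrium that splits $o(m)$ of the $m$ items. Then its Price of Anarchy is at least $\rho_n$ relative to the truthful maxmin outcome, and at least $\sigma_n$ relative to the optimal welfare. We assume no fairness, symmetry or continuity. The $n$-player version of Adjusted Winner with informed tie-breaking meets both bounds for every $n$ (Theorems~\ref{thm:rho} and~\ref{thm:sigma}). In particular, the factor $4/3$ of \cite{ABFF15} holds for any number of players. Table~\ref{tab:summary} lists the values.

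\begin{table}[ht]
\centering
\begin{tabular}{|l||c|c|c|c|}
\hline
\emph{Benchmark} & $n=2$ & $n=3$ & even $n\ge4$ & odd $n\ge5$\\
\hline\hline
Truthful welfare ($\rho_n$) & $4/3$ & $9/7$ & $4/3$ & $4n^2/(3n^2+1)$\\
\hline
Optimal welfare ($\sigma_n$) & $4/3$ & $9/7$ & $\beta_n$ & $\beta_n$\\
\hline
\end{tabular}
\caption{The best Price of Anarchy among the mechanisms of Theorem~\ref{thm:lower}, where $\beta_n=\sqrt n/2+1/4+o(1)$. The two-player guarantee of $4/3$ is due to \cite{ABFF15}.}
\label{tab:summary}
\end{table}

Next, we consider mechanisms that always have an equilibrium that is both Pareto optimal and proportional. We show that they cannot avoid the outcomes of Adjusted Winner on any single instance. With two players, their exact equilibria come arbitrarily close to every equilibrium utility pair of the procedure (Theorem~\ref{thm:two}). With $n$ players, the same holds for approximate equilibria (Theorem~\ref{thm:instance}). The latter is a quantitative form of Hurwicz's theorem. It needs no continuity, tolerates errors in its hypotheses, and does not depend on the number of items.

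Finally, we remove the restrictions on the mechanism. Standard implementation techniques then bring the Price of Anarchy arbitrarily close to $1$. For two players, we show that the best possible ratio for $\epsilon$-equilibria is $1+\Theta(\sqrt\epsilon)$ (Theorem~\ref{thm:free}).

\section{Background}

There are $n\ge2$ players and a set $M=\{1,\dots,m\}$ of divisible items. A \emph{bundle} is a vector $w\in[0,1]^m$. We identify a set $S$ of items with its indicator $\one_S$, put $\one=\one_M$, and write $x(w)=\sum_jx_jw_j$ for any vector $x$. A \emph{valuation} is a vector with positive entries that sum to $1$, and an \emph{instance} is a profile $v=(v_1,\dots,v_n)$ of valuations. When $n=2$, the players are Alice and Bob, with valuations $a$ and $b$.

An \emph{allocation} is a tuple $W=(W_1,\dots,W_n)$ of bundles with $\sum_iW_i\le\one$. It is \emph{complete} if equality holds. It is \emph{proportional} if $v_i(W_i)\ge1/n$ for all $i$, and \emph{envy-free} if $v_i(W_i)\ge v_i(W_k)$ for all $i,k$. It is \emph{Pareto optimal} if no allocation is better for some player and worse for none; such an allocation is complete. An item is \emph{split} if some player receives a fraction of it strictly between $0$ and $1$. An allocation is \emph{minimally fractional} if it splits at most $n-1$ items. The \emph{social welfare} is $SW(W)=\sum_iv_i(W_i)$, and $\OPT(v)$ is its maximum.

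A \emph{mechanism} $\Gamma$ specifies, for each $m$, an arbitrary strategy set for each player and a map from strategy profiles to allocations. A profile is an \emph{$\epsilon$-equilibrium} at $v$ if no player can gain more than $\epsilon$ by changing her strategy. An \emph{equilibrium} is a $0$-equilibrium. We attribute to a profile the properties of its outcome.

\subsection{Adjusted Winner with Many Players}

For a profile $x$ of valuations, let $U(x)=\max_W\min_ix_i(W_i)$, and call the maximizers \emph{maxmin} allocations. Equal division shows that $U(x)\ge1/n$. We record some standard facts.

\begin{lemma}\label{lem:maxmin}
Let $x$ be a profile of valuations and let $U=U(x)$.
\begin{enumerate}
\item[(i)] Every maxmin allocation gives each player exactly $U$ and is Pareto optimal for $x$.
\item[(ii)] Some maxmin allocation is minimally fractional.
\item[(iii)] There are weights $\lambda_i\ge0$ with sum $1$, and a positive vector $p$ with sum $1$, such that $\lambda_ix_i\le Up$ coordinatewise for all $i$. Every maxmin allocation $W$ has $p(W_i)=\lambda_i\le U$.
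\end{enumerate}
\end{lemma}
\begin{proof}
(i) If some player had more than $U$, then sharing a small multiple of her bundle among the others would raise the minimum. A Pareto improvement would be a maxmin allocation with such a player.

(ii) Maximize $z$ subject to $\sum_iW_i=\one$, $x_i(W_i)=z$ for all $i$, and nonnegativity. There are $m+n$ equations, so an optimal basic solution has at most $m+n$ positive variables, one of which is $z$. Every item uses at least one of the others, and a split item uses at least two.

(iii) By the minimax theorem, $U=\sum_j\max_i\lambda_ix_{ij}$ for some weights $\lambda$. Put $p_j=\max_i\lambda_ix_{ij}/U$. Summing $\lambda_ix_i\le Up$ over the items gives $\lambda_i\le U$. Also $p(W_i)\ge\lambda_ix_i(W_i)/U=\lambda_i$. Both sides sum to $1$ over the players, so equality holds.
\end{proof}

The mechanism $AW_n$ asks each player to report a valuation, and returns a minimally fractional maxmin allocation for the reports. By \cite[Theorem 3]{ABFF15}, $AW_2$ is Adjusted Winner. For general $n$ it is the egalitarian rule of Pazner and Schmeidler \cite{PS78}.

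A \emph{tie-breaking rule} selects one such allocation for every profile of reports. Under \emph{informed} tie-breaking, player $n$ also names an allocation as part of his strategy. It is selected if it is maxmin and minimally fractional for the reports, and otherwise a fixed rule applies. This is the informed tie-breaking of \cite{ABFF15}, written as a move in the game so that the mediator need not know the true values.

\subsection{The Price of Anarchy}

Truthful play in $AW_n$ yields welfare $nU(v)$. As in \cite{ABFF15}, this is our first benchmark, and the optimal welfare is the second:
\[
\PoA(\Gamma)=\sup\frac{nU(v)}{SW(W)},\qquad
\PoA^*(\Gamma)=\sup\frac{\OPT(v)}{SW(W)}.
\]
The suprema range over all $m$, all instances $v$ with $n$ players, and all equilibrium outcomes $W$ of $\Gamma$ at $v$. Clearly $\PoA(\Gamma)\le\PoA^*(\Gamma)$.

\section{Characterization of Equilibria}\label{sec:char}

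In this section and the next we describe the equilibria of $AW_n$. For exact equilibria, the description is the additive version of the results in \cite{Sobel81,Kibris02}. We give direct proofs, which also cover approximate equilibria.

A \emph{price vector} $p$ is a nonnegative vector with sum $1$. Given $p$ and $c\ge0$, let
\[
\phi_i(c)=\max\{v_i(w): w\in[0,1]^m,\ p(w)\le c\},\qquad u_i=\phi_i(1/n).
\]
The function $\phi_i$ is concave and nondecreasing, and $c\le\phi_i(c)\le1$ on $[0,1]$. Hence
\begin{equation}\label{eq:phi}
u_i\min\{1,nc\}\le\phi_i(c)\le u_i\max\{1,nc\},
\qquad\text{and so}\qquad |\phi_i(c)-u_i|\le n\,|c-1/n|.
\end{equation}

\begin{definition}
An allocation $W$ is \emph{constrained competitive} if there is a price vector $p$ with $p(W_i)=1/n$ and $v_i(W_i)=u_i$ for all $i$.
\end{definition}

The constraint is that a player cannot demand more than one unit of an item. The prices must be positive, as every player would take all of a free item. Since the bundles cost $1$ in total, $W$ is complete. It is envy-free because each player can afford every other bundle, and it is therefore proportional. It is also Pareto optimal: a bundle worth at least $u_i$ costs at least $1/n$, and one worth more than $u_i$ costs more than $1/n$.

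For $0<\delta<1$ we will repeatedly use the valuations
\begin{equation}\label{eq:mix}
v_i^\delta=(1-\delta)p+\delta v_i,\qquad\text{which satisfy}\qquad |v_i^\delta(w)-p(w)|\le\delta\ \text{ for every bundle } w.
\end{equation}

\begin{lemma}\label{lem:gap}
Consider an $\epsilon$-equilibrium of $AW_n$, under any tie-breaking, with reports $x$ and outcome $W$. Let $U,\lambda,p$ be as in Lemma~\ref{lem:maxmin}. Then $(U-\lambda_i)(1-v_i(W_i))\le2\epsilon$ for all $i$.
\end{lemma}
\begin{proof}
Let $d=U-\lambda_i\le1$. We may assume $d>0$. Take $0<\delta<d$, and let player $i$ deviate to $v_i^\delta$. Let $Y$ be the new outcome, and write its common declared value as $tU$. For $k\ne i$ we have $p(Y_k)\ge\lambda_kx_k(Y_k)/U=t\lambda_k$, so
\[
p(Y_i)\le1-t(1-\lambda_i).
\]
Since $tU=v_i^\delta(Y_i)\le p(Y_i)+\delta$, it follows that $t\le(1+\delta)/(1+d)<1$.

Consider the allocation with $Z_k=tW_k$ for $k\ne i$ and $Z_i=\one-t(\one-W_i)$. It gives every other player the same declared value as $Y$. As $Y$ is Pareto optimal for the reports, $v_i^\delta(Y_i)\ge v_i^\delta(Z_i)$. On the other hand, $p(Z_i)=1-t(1-\lambda_i)\ge p(Y_i)$. Therefore $v_i(Y_i)\ge v_i(Z_i)$, and
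\[
\epsilon\ \ge\ v_i(Z_i)-v_i(W_i)=(1-t)(1-v_i(W_i))\ \ge\ \frac{d-\delta}{1+d}\,(1-v_i(W_i)).
\]
Letting $\delta\to0$ proves the lemma.
\end{proof}

\begin{theorem}\label{thm:char}
Fix an instance and any tie-breaking, informed or not. If the outcomes of $\epsilon_\ell$-equilibria of $AW_n$ converge to $W$, where $\epsilon_\ell\to0$, then $W$ is constrained competitive. In particular, so is every equilibrium outcome.
\end{theorem}
\begin{proof}
Let $x^\ell,U^\ell,\lambda^\ell,p^\ell$ be the reports and the data of Lemma~\ref{lem:maxmin} along the sequence. Passing to a subsequence, assume that they all converge, and let $p=\lim p^\ell$.

A truthful report guarantees $1/n$, so every bundle of $W$ is nonzero. Hence $v_i(W_i)<1$ for all $i$, and Lemma~\ref{lem:gap} gives $U^\ell-\lambda_i^\ell\to0$. Thus $U^\ell$ and all $\lambda_i^\ell$ tend to $1/n$, and $p(W_i)=1/n$. From $\lambda_i^\ell x_i^\ell\le U^\ell p^\ell$ we get $\lim x_i^\ell\le p$. Both vectors sum to $1$, so all the reports converge to $p$.

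Fix a player $i$ and $0<\delta<1/n$. Let her deviate to $v_i^\delta$ in every profile of the sequence, and let $Y$ be a limit point of the resulting outcomes. Then $v_i(Y_i)\le v_i(W_i)$. The maxmin value is continuous on profiles of nonnegative vectors. So $Y$ is maxmin for the profile in which $i$ reports $v_i^\delta$ and the others report $p$. It is also complete, and it gives all players the same declared value $U'\ge1/n$. Put $c=p(Y_i)$. Then $c=1-(n-1)U'$, and $c\ge1/n-\delta>0$ by \eqref{eq:mix}.

We claim that $v_i(Y_i)=\phi_i(c)$. Otherwise some bundle $w$ has $p(w)=c$ and $v_i(w)>v_i(Y_i)$, and hence $v_i^\delta(w)>U'$. Give $w$ to player $i$ and divide the rest equally, so that each other player has declared value $U'$. Since $p(w)>0$, passing a small multiple of $w$ to the others raises everyone above $U'$, a contradiction.

By \eqref{eq:phi}, $v_i(W_i)\ge\phi_i(1/n-\delta)\ge u_i-n\delta$. As $\delta$ is arbitrary, $v_i(W_i)=u_i$.
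\end{proof}

\section{Equilibrium Existence}

Eisenberg and Gale \cite{EG59} proved that every instance has a price vector and a complete allocation in which each player spends $1/n$, and buys only items that maximize $v_{ij}/p_j$. Such an allocation is constrained competitive. It remains to turn constrained competitive allocations into equilibria.

\subsection{Arbitrary Tie-Breaking}

Call an allocation $Z$ \emph{$\xi$-acceptable} for an instance if every player gets at least $1/n-\xi$, and no allocation raises the utility of every player by more than $\xi$. A proportional and Pareto optimal allocation is $\xi$-acceptable for all $\xi\ge0$. The next lemma will also be used for a lower bound.

\begin{lemma}\label{lem:perturb}
Let $W$ be constrained competitive for $v$ with prices $p$, let $0<\delta\le1/n$, and let $Z$ be $\delta^2$-acceptable for the instance $v^\delta$. Then for every $i$:
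\begin{enumerate}
\item[(i)] $p(Z_i)\le1/n+2(n-1)\delta$;
\item[(ii)] $|v_i(Z_i)-u_i|\le4n^3\delta$;
\item[(iii)] every bundle $w$ with $p(w)\le1/n+3n\delta$ has $v_i(w)\le v_i(Z_i)+4n^3\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:mix}, $p(Z_k)\ge1/n-\delta^2-\delta\ge1/n-2\delta$ for every $k$, which gives (i). By \eqref{eq:phi}, every bundle $w$ as in (iii), including $Z_i$, satisfies
\begin{equation}\label{eq:above}
v_i(w)\le u_i+3n^2\delta.
\end{equation}

Next we bound the welfare of $Z$ from below. Put $\gamma=n\delta$ and
\[
s_i=v_i^\delta(Z_i)+\delta^2-(1-\gamma)v_i^\delta(W_i)\ \ge\ \frac1n-(1-\gamma)\Big(\frac1n+\delta\Big)\ \ge\ 0.
\]
Suppose that $\sum_is_i<\gamma$. For small $\eta>0$, the bundles $(1-\gamma)W_i+(s_i+\eta)\one$ then form an allocation. Under $v^\delta$ it raises every utility by $\delta^2+\eta$ compared with $Z$, which is impossible. Thus
\[
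\gamma\le\sum_is_i\le\Big(1-\delta+\delta\sum_iv_i(Z_i)\Big)+n\delta^2-(1-\gamma)\Big(1-\delta+\delta\sum_iu_i\Big).
\]
Since $n\delta^2=\gamma\delta$, this simplifies to $\sum_iv_i(Z_i)\ge(1-\gamma)\sum_iu_i\ge\sum_iu_i-n^2\delta$. Applying \eqref{eq:above} to the other players gives $v_i(Z_i)\ge u_i-(3n^3-2n^2)\delta$. Together with \eqref{eq:above}, this yields (ii) and (iii).
\end{proof}

\begin{theorem}\label{thm:eps}
Let $W$ be constrained competitive and let $\epsilon>0$. Under any tie-breaking, $AW_n$ has an $\epsilon$-equilibrium in which every utility is within $\epsilon$ of that in $W$.
\end{theorem}
\begin{proof}
Take $0<\delta\le1/n$ with $4n^3\delta\le\epsilon$, and let the players report $v^\delta$. The outcome is proportional and Pareto optimal for $v^\delta$, so Lemma~\ref{lem:perturb} applies. If player $i$ deviates, each other player still gets declared value at least $1/n$, and hence a bundle of price at least $1/n-\delta$. So the bundle of player $i$ costs at most $1/n+(n-1)\delta$. Parts (ii) and (iii) finish the proof.
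\end{proof}

\subsection{Informed Tie-Breaking}

\begin{theorem}\label{thm:informed}
With informed tie-breaking, $AW_n$ has an equilibrium at every instance. Its equilibrium utility vectors are exactly those of the constrained competitive allocations.
\end{theorem}
\begin{proof}
One inclusion is Theorem~\ref{thm:char}. For the other, take a constrained competitive allocation with prices $p$. Maximize the welfare over the complete allocations in which every bundle costs $1/n$. Each maximizer gives every player $u_i$. The $m+n$ equations of this program are linearly dependent, so an optimal vertex $W$ has at most $m+n-1$ positive entries and is minimally fractional.

Let every player report $p$, and let player $n$ name $W$. The maxmin value is $1/n$, so the outcome is $W$. After any deviation by player $i$, each other player receives a bundle of price at least $1/n$. Hence player $i$ gets at most $u_i$.
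\end{proof}

\section{Efficiency of Equilibria}

We now bound the welfare of constrained competitive allocations. By Theorem~\ref{thm:char}, the bounds apply to all equilibria of $AW_n$, and also to limits of $\epsilon$-equilibria at a fixed instance. Throughout, $W$ is constrained competitive with prices $p$, so that $SW(W)=\sum_iu_i$. The first bound is a counterpart, for our benchmark, of the Nash welfare bound in \cite{GTV25}.

\begin{theorem}\label{thm:rho}
Under any tie-breaking, $\PoA(AW_n)\le\rho_n\le4/3$.
\end{theorem}
\begin{proof}
Let $Z$ be maxmin for the true valuations, and put $c_i=p(Z_i)$. By \eqref{eq:phi}, $U(v)\le\phi_i(c_i)\le u_i\max\{1,nc_i\}$. Suppose that $k$ players have $c_i>1/n$. Their prices sum to at most $1$, so the Cauchy--Schwarz inequality gives
\[
\frac{SW(W)}{U(v)}\ \ge\ n-k+\sum_{i:\,c_i>1/n}\frac1{nc_i}\ \ge\ n-k+\frac{k^2}{n}\ \ge\ \frac n{\rho_n}.
\]
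Finally, $\rho_n\le4/3$ because $k(n-k)\le n^2/4$.
\end{proof}

\begin{theorem}\label{thm:sigma}
Under any tie-breaking, $\PoA^*(AW_n)\le\sigma_n$.
\end{theorem}
\begin{proof}
Write $\sigma=\sigma_n$ and $r=\sqrt{\sigma/n}$. For nonnegative integers with $h+l+k=n$, let
\[
Q(h,l,k)=h(\sigma-1)+lr^2+k^2r^2-k.
\]
We have $Q(n-k,0,k)\ge0$ because $\sigma\ge\rho_n$, and $Q(0,n-k,k)\ge0$ because $\sigma\ge\beta_n$. For fixed $k$ the function is affine in $(h,l)$, so $Q(h,l,k)\ge0$ always.

Let $Z$ maximize the welfare and put $c_i=p(Z_i)$. Write $\phi_i(c_i)=\theta_i+(1-\theta_i)c_i$ with $\theta_i\in[0,1]$. Then
\[
u_i\ \ge\ \frac{\theta_i}{\max\{1,nc_i\}}+\frac{1-\theta_i}{n}.
\]
For $c_i\ge1/n$ this follows from \eqref{eq:phi}. For $c_i<1/n$ it holds because $\phi_i$ lies above its chord from $c_i$ to $1$, which is the line $c\mapsto\theta_i+(1-\theta_i)c$. Since $\OPT(v)\le\sum_i\phi_i(c_i)$, it suffices to show that
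\[
D=\sum_i\left[\theta_i\Big(\frac{\sigma}{\max\{1,nc_i\}}-1\Big)+(1-\theta_i)(r^2-c_i)\right]\ \ge\ 0.
\]
With the $c_i$ fixed, $D$ is affine in $\theta$, so we only need to check $\theta\in\{0,1\}^n$.

Suppose that $l$ players have $\theta_i=0$, with total price $C'$. Suppose that $k$ players have $\theta_i=1$ and $c_i>1/n$, with total price $C$. Let $h=n-k-l$. Then $C+C'\le1$, and by Cauchy--Schwarz
\[
D\ \ge\ h(\sigma-1)+lr^2+\frac{k^2r^2}{C}-k-C',
\]
where the fraction is read as $0$ if $k=0$. There are three cases.

\medskip
\textbf{\emph{Case 1}}: ($l=0$ or $kr\ge1$). If $l=0$ then $C'=0$. If $kr\ge1$ then $k^2r^2/C-k^2r^2\ge1-C\ge C'$. Either way, $D\ge Q(h,l,k)\ge0$.

\medskip
\textbf{\emph{Case 2}}: ($l\ge1$ and $k=0$). Then $D\ge h(\sigma-1)+lr^2-1=Q(h,l-1,1)\ge0$.

\medskip
\textbf{\emph{Case 3}}: ($l\ge1$, $k\ge1$ and $kr<1$). Using $k^2r^2/C+C\ge2kr$, we get
\[
D\ \ge\ h(\sigma-1)+lr^2+2kr-k-1\ =\ Q(h,l-1,k+1)+kr\big(2-(k+2)r\big).
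\]
If $k\ge2$, then $(k+2)r\le2kr<2$, and so $D\ge0$. If $k=1$ and $n\ge3$, it is enough that $r^2\le4/9$. This holds because $\rho_n/n\le4/9$ and $\beta_n/n\le1/(2\sqrt n-1)<4/9$. If $n=2$, then $h=0$, $k=l=1$ and $r^2=2/3$, so $D\ge2/3+2\sqrt{2/3}-2>0$.
\end{proof}

\section{Lower Bounds for Other Mechanisms}

We turn to arbitrary mechanisms. The following form of Maskin monotonicity \cite{Maskin99} moves an equilibrium from one instance to another.

\begin{lemma}\label{lem:mono}
Let $s$ be an equilibrium of a mechanism at $v$, with outcome $W$. Suppose that for each $i$, the valuation $v_i'$ is a positive multiple of $v_i+r_i$, where $W_i$ maximizes the linear function $r_i$ over $[0,1]^m$. Then $s$ is an equilibrium at $v'$.
\end{lemma}
\begin{proof}
If a deviation gives player $i$ the bundle $w$, then $v_i(w)\le v_i(W_i)$ and $r_i(w)\le r_i(W_i)$.
\end{proof}

In particular, we may raise a player's values for items that she holds entirely, lower her values for items of which she holds nothing, and renormalize.

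\subsection{The Worst Case}

\begin{theorem}\label{thm:lower}
Let $\Gamma$ be a mechanism for $n$ players that satisfies one of the following conditions:
\begin{enumerate}
\item[(a)] every instance has a Pareto optimal equilibrium;
\item[(b)] for some function $f(m)=o(m)$, every instance with $m$ items has an equilibrium that splits at most $f(m)$ items.
\end{enumerate}
Then $\PoA(\Gamma)\ge\rho_n$ and $\PoA^*(\Gamma)\ge\sigma_n$. With informed tie-breaking, $AW_n$ satisfies both conditions and attains both bounds.
\end{theorem}
\begin{proof}
The statement about $AW_n$ follows from the lower bounds and Theorems~\ref{thm:informed}--\ref{thm:sigma}. To prove the lower bounds, fix $1\le k\le n-1$ and let $m\to\infty$.

\medskip
\textbf{\emph{Step 1}}: (An equilibrium with few split items). Let $v_{ij}$ be proportional to $m^2+ij$, so that $v_{ij}=(1+o(1))/m$ uniformly. For $i\ne i'$, the ratio $v_{ij}/v_{i'j}$ is strictly monotone in $j$. If $i$ and $i'$ both held positive fractions of the same two items, they could therefore trade to mutual advantage \cite[Lemma 1]{ABFF15}. So a Pareto optimal allocation splits at most $\binom n2$ items.

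Under either condition, we obtain an equilibrium $s$ at $v$ whose outcome $W$ splits a set $F$ of $f=o(m)$ items. Put $L=\lceil\sqrt{m(f+1)}\,\rceil$, so that $f+1=o(L)$ and $L=o(m)$.

\medskip
\textbf{\emph{Step 2}}: (A private set for each player). Let $E_i$ be the set of items that player $i$ holds entirely. Let $K$ consist of $k$ players with the smallest sets $E_i$, and put
\[
e=\sum_{i\in K}|E_i|\le\frac{km}{n},\qquad m'=m-f-nL.
\]
For large $m$ we have $m'\ge e$. Choose pairwise disjoint sets $O_i\subseteq M\setminus F$ as follows.
\begin{itemize}
\item If $i\in K$, then $O_i\supseteq E_i$ and $|O_i|=L+\lfloor m'|E_i|/e\rfloor$. The last term is $0$ if $e=0$.
\item If $i\notin K$ and $E_i=\emptyset$, then $|O_i|=L$.
\item If $i\notin K$ and $E_i\ne\emptyset$, then $O_i$ is a single item of $E_i$.
\end{itemize}
This is possible because the sets $E_i$ are disjoint subsets of $M\setminus F$, and the required sizes sum to at most $nL+m'=m-f$. For $i\in K$ we have $|E_i|/|O_i|\le e/m'$.

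\medskip
\textbf{\emph{Step 3}}: (New valuations). A player of the first two kinds holds nothing outside $O_i\cup F$. Define $v_i'$ by dividing her values outside $O_i\cup F$ by $m$ and renormalizing. Before renormalization, $O_i$ is worth $(1+o(1))|O_i|/m$, and all the other items together are worth $O((f+1)/m)$. As $|O_i|\ge L$, we get $v_i'(O_i)=1-o(1)$. Moreover,
\begin{equation}\label{eq:poor}
v_i'(W_i)\le(1+o(1))\frac{|E_i|+f}{|O_i|}\le\frac em+o(1)\qquad\text{for } i\in K.
\end{equation}
For a player of the third kind, put $v_i'=\frac1mv_i+(1-\frac1m)\one_{O_i}$. Again $v_i'(O_i)=1-o(1)$. By Lemma~\ref{lem:mono}, $s$ remains an equilibrium when any subset of the players switch from $v_i$ to $v_i'$.

\medskip
\textbf{\emph{Step 4}}: (The two bounds). First let all the players switch. The sets $O_i$ are disjoint, so $U(v')=1-o(1)$. By \eqref{eq:poor}, the equilibrium welfare is at most $n-k+k^2/n+o(1)$. Hence
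\[
\PoA^*(\Gamma)\ge\PoA(\Gamma)\ge\frac{n^2}{n^2-k(n-k)}.
\]
Now let only the players in $K$ switch. The optimal welfare is at least $k-o(1)$. The other players hold at most $m-e$ units in total, and value each at $(1+o(1))/m$. So the equilibrium welfare is at most
\[
\frac{ke}{m}+\frac{m-e}{m}+o(1)\ \le\ 1+\frac{k(k-1)}{n}+o(1).
\]
Hence $\PoA^*(\Gamma)\ge nk/(k^2-k+n)$. The maxima that define $\rho_n$ and $\beta_n$ are attained for some $k$ with $1\le k\le n-1$, which completes the proof.
\end{proof}

\begin{remark}
The comparison allocations in Step 4 split no item. So the bound $\sigma_n$ also holds for indivisible goods, for every deterministic mechanism that always has a pure equilibrium.
\end{remark}

\subsection{Individual Instances}

Theorem~\ref{thm:lower} leaves room for a mechanism that matches Adjusted Winner in the worst case and avoids its bad equilibria elsewhere. For two players, proportionality and Pareto optimality rule this out.

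\begin{theorem}\label{thm:two}
Suppose that a two-player mechanism has a proportional and Pareto optimal equilibrium at every instance with $m$ items. Then at every such instance, the utility pair of each proportional and Pareto optimal allocation is a limit of utility pairs of exact equilibria.
\end{theorem}
\begin{proof}
If $a=b$, the only such pair is $(1/2,1/2)$, so assume $a\ne b$. We describe a complete allocation by Alice's bundle $w$, with utilities $u_A=a(w)$ and $u_B=1-b(w)$. By \cite[Lemma 1]{ABFF15}, it is Pareto optimal if and only if, for one of the ratios $t=a_j/b_j$, Alice has all the items of larger ratio and none of smaller ratio. Equivalently, $w$ maximizes $a-tb$ over $[0,1]^m$.

The Pareto optimal utility pairs thus form a polygonal path with one edge for each ratio. Along the path, $u_A$ strictly increases and $u_B$ strictly decreases. Since $a\ne b$, a small trade from equal division gives both players more than $1/2$. So the proportional pairs form a subpath of positive length. It therefore suffices to approximate a pair with $u_A,u_B>1/2$ in the interior of an edge. Let $w$ realize this pair, and let $t$ be the ratio of the edge.

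As $a(w)>1/2>b(w)$, there is $\lambda\in(0,1)$ such that $p=\lambda a+(1-\lambda)b$ satisfies $p(w)=1/2$. The valuations in \eqref{eq:mix} are
\[
a^\delta=\mu a+(1-\mu)b,\qquad b^\delta=\nu a+(1-\nu)b,
\]
where $\nu=(1-\delta)\lambda$ and $\mu=\nu+\delta<1$. The ratio $a_j^\delta/b_j^\delta$ is a strictly increasing function of $a_j/b_j$. Hence $(a^\delta,b^\delta)$ and $(a,b)$ have the same Pareto optimal allocations.

Take a proportional and Pareto optimal equilibrium at $(a^\delta,b^\delta)$, and let $z$ be Alice's bundle. Proportionality and \eqref{eq:mix} give $|p(z)-1/2|\le\delta$. The price of Alice's bundle equals $\lambda u_A+(1-\lambda)(1-u_B)$, which is continuous and strictly increasing along the path. So as $\delta\to0$, the utility pair of $z$ under $(a,b)$ tends to that of $w$. For small $\delta$ it lies in the interior of the same edge. Then $z$ maximizes $a-tb$, and $\one-z$ maximizes $tb-a$. Finally,
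\[
\Big(\mu+\frac{1-\mu}{t}\Big)a=a^\delta+\frac{1-\mu}{t}(a-tb),\qquad
(\nu t+1-\nu)\,b=b^\delta+\nu(tb-a).
\]
By Lemma~\ref{lem:mono}, the same profile is an equilibrium at $(a,b)$.
\end{proof}

Thus there is no instance at which such a mechanism secures for Alice, in all equilibria, a fixed amount above $1/2$. Taking $a=(1-\eta,\eta)$ and $b=(\eta,1-\eta)$ with $\eta\to0$ shows that its Price of Anarchy is at least $4/3$ already with two items.

For any number of players we have an approximate version.

\begin{theorem}\label{thm:instance}
Let $0<\delta\le1/n$. Suppose that a mechanism has a $\delta^2$-acceptable $\delta^2$-equilibrium at every instance with $m$ items. Let $v$ be such an instance and let $W$ be constrained competitive for $v$. Then the mechanism has a $4n^3\delta$-equilibrium at $v$ in which every utility is within $4n^3\delta$ of that in $W$.
\end{theorem}
\begin{proof}
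Let $p$ be the prices of $W$. Take the profile that the hypothesis provides at $v^\delta$, and let $Z$ be its outcome. If a deviation gives player $i$ the bundle $w$, then $v_i^\delta(w)\le v_i^\delta(Z_i)+\delta^2$. By \eqref{eq:mix} and Lemma~\ref{lem:perturb}(i),
\[
p(w)\le p(Z_i)+3\delta\le1/n+3n\delta.
\]
Parts (ii) and (iii) of Lemma~\ref{lem:perturb} give the claim.
\end{proof}

\begin{remark}
Let $\mathcal L_\Gamma(v)$ be the set of limits of utility vectors of $\epsilon$-equilibria of $\Gamma$ at $v$, as $\epsilon\to0$. By Theorems~\ref{thm:char} and~\ref{thm:eps}, $\mathcal L_{AW_n}(v)$ consists of the constrained competitive utility vectors, whatever the tie-breaking. If $\Gamma$ always has a proportional and Pareto optimal equilibrium, then Theorem~\ref{thm:instance} gives $\mathcal L_{AW_n}(v)\subseteq\mathcal L_\Gamma(v)$ for every $v$. Within this class, Adjusted Winner therefore has the best worst-case limit outcome on every instance, for every objective that depends only on the utilities.
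\end{remark}

\subsection{Unrestricted Mechanisms}

Theorem~\ref{thm:lower} fails if both of its conditions are dropped. The mechanism that shows this follows the standard approach to virtual implementation \cite{AS91,Maskin99}. It splits every item in equilibrium, discards items otherwise, and asks the players for unbounded integers. We analyze its approximate equilibria and give a lower bound of the same order.

\begin{theorem}\label{thm:free}
\begin{enumerate}
\item[(i)] For all $n$ and $0<\delta<1$, there is a mechanism that has an equilibrium at every instance, and whose $\epsilon$-equilibria have welfare at least $(1-\delta)\OPT-2n^2\epsilon/\delta$ for all $0\le\epsilon<\delta/n$.
\item[(ii)] Let $0<\epsilon<1/2$. Every two-player mechanism with an equilibrium at every instance has, at some instance, an $\epsilon$-equilibrium of welfare at most $\OPT-\sqrt{\epsilon/18}$.
\end{enumerate}
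\end{theorem}
\begin{proof}
(i) For an instance $x$, let $G(x)$ be $1-\delta$ times a fixed welfare-maximizing allocation for $x$, plus $\delta$ times equal division. All its entries lie in $[\delta/n,1-\delta/n]$. Let $B_i(x)$ be the set of bundles $w$ with $x_i(w)\le x_i(G_i(x))$. Each player names an instance, a bundle and a nonnegative integer.
\begin{itemize}
\item If all name the same instance $x$ and the integer $0$, the outcome is $G(x)$.
\item Suppose that player $i$ alone names the largest integer $q$, and that her bundle $w$ lies in $B_i(x)$, where $x$ is the instance named by the next player in cyclic order. Then she gets $\frac{q}{q+1}w$, and the others get nothing.
\item In all other cases nobody gets anything.
\end{itemize}
It is an equilibrium for all players to name $v$ and $0$. Against any strategies, player $i$ can come arbitrarily close to any bundle in $B_i(x)$, where $x$ is named by the next player, and this set contains $(\delta/n)\one$. Outside the first case some player gets nothing. So every $\epsilon$-equilibrium falls under the first case, for some $x$.

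For a set $S$ of items, the bundle $G_i(x)+\frac\delta n(\one_S-x_i(S)\one)$ lies in $B_i(x)$. Hence $\frac\delta n(v_i(S)-x_i(S))\le\epsilon$. Applying this to all sets and their complements gives $|v_i(w)-x_i(w)|\le n\epsilon/\delta$ for every bundle $w$. So the welfare of any allocation differs by at most $n^2\epsilon/\delta$ between $v$ and $x$. Since $G(x)$ has welfare at least $(1-\delta)\OPT(x)$ under $x$, the bound follows.

(ii) Put $\eta=\sqrt{\epsilon/18}$, and take an equilibrium at $a=(3,2,1)/6$ and $b=(1,2,3)/6$. If it loses at least $\eta$ in welfare, we are done. Otherwise Alice holds more than $1-3\eta$ of item $1$, and Bob holds more than $1-3\eta$ of item $3$. One of them holds at most half of item $2$. The two cases are symmetric, so assume it is Alice.

Change Bob's valuation to $(1-6\eta)b+6\eta\one_{\{3\}}$. A deviation now gains him at most $6\eta\cdot3\eta=\epsilon$, so the profile is an $\epsilon$-equilibrium. Alice values item $2$ by $2\eta$ more than Bob does, and she holds at most half of it. Hence the loss in welfare is at least $\eta$.
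\end{proof}

For two players, $1\le\OPT\le2$. Taking $\delta=\sqrt\epsilon$ in (i) shows that the best ratio between the optimal welfare and the welfare of the worst $\epsilon$-equilibrium is $1+\Theta(\sqrt\epsilon)$ as $\epsilon\to0$.

\section{Future Work}

The factor $4/3$ is unavoidable for mechanisms with Pareto optimal pure equilibria, and Adjusted Winner loses no more than this, relative to truthful play, with any number of players. Our upper bounds use pure strategies, and we do not know whether $\rho_n$ also bounds the loss in mixed Nash equilibria. It is also open whether Theorem~\ref{thm:two} has an analogue for the exact equilibria of three or more players. Finally, the proof of Theorem~\ref{thm:lower} uses many items, and it would be useful to know the best Price of Anarchy as a function of both $n$ and $m$.

\end{document}
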